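# The Worst-Case Error of Nuclear Norm Minimization on Deterministic Sampling Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

When the observed entries of a low-rank matrix are fixed in advance, standard incoherence and a well-connected observation graph do not guarantee exact completion. We ask how wrong nuclear norm minimization can then be, and answer up to absolute constants in every Schatten norm. For rank $r$, incoherence $\mu_0$, and a $d$-regular graph with second singular value at most $\lambda$, put $\alpha=\mu_0r\lambda/d\le1/3$. The worst-case Schatten-$q$ error, divided by the spectral norm of the matrix, has order
$$\alpha\,r^{\max\{1/q,\,1/4\}}+\alpha^{3/2}r^{1/2}.$$
The upper bound extends to rectangular matrices and arbitrary graphs, and the lower bound is attained by symmetric matrices. The method is therefore minimax optimal in the nuclear and Frobenius norms, but not in the spectral norm. To guarantee accuracy on all graphs with $\lambda=O(\sqrt d)$, it needs order $nr^2$ entries for the Frobenius norm and order $nr^{8/3}$ for the spectral norm. We also prove a sharp Frobenius bound for noisy observations.

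## 1 Introduction

Low-rank matrix completion asks for a matrix of small rank given some of its entries. The standard method returns a matrix of least nuclear norm that agrees with the observations. If the matrix is incoherent and enough entries are sampled at random, independently of it, the answer is exact. Real sampling patterns are often neither random nor independent of the matrix, so one would like guarantees that hold for a fixed pattern and all incoherent matrices at once.

Lee, Mazumder, Song and Honorio (2023) describe a fixed pattern through the connectivity and degree deviations of its observation graph. They combine these with the rank and incoherence into one number $\alpha$. They state that $\alpha<1/3$ implies exact recovery of symmetric matrices, and ask whether this extends to rectangular ones. The statement is false even in the symmetric case (see Section 2.2). This leaves a basic question: *what does nuclear norm minimization return when $\alpha$ is small?*

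We show that $\alpha$ measures the size of the error. In the nuclear norm the relative error is at most $9\alpha$, for symmetric and rectangular matrices alike, and no estimator does better by more than a constant factor.

The spectral norm behaves differently. Nuclear norm minimization can gather many small errors into a single spurious singular value. For any fixed $\alpha>0$, that value can exceed the norm of the true matrix by a factor of order $\sqrt r$, and it can appear in every optimal solution. We determine the order of this effect for all $\alpha\le1/3$.

**Notation.** $X_i$ is the $i$-th row of $X$, written as a column. $\|X\|_q$ is the $\ell_q$ norm of the singular values of $X$; for $q=1,2,\infty$ we also write $\|X\|_*$, $\|X\|_F$ and $\|X\|$. The all-ones vector and matrix are $\mathbf 1$ and $J$. The relation $X\succeq0$ includes symmetry. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

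## 2 Problem Definition and Previous Results

### 2.1 Problem Definition

For $\mu_0\ge1$, let $\mathcal M(\mu_0,r)$ be the set of $n_1\times n_2$ matrices of rank at most $r$ whose compact singular value decomposition $M=U\Sigma V^\top$ satisfies

**A1.** $\|U_i\|^2\le\mu_0r/n_1$ and $\|V_j\|^2\le\mu_0r/n_2$ for all $i,j$.

Fix a nonempty set $\Omega\subseteq[n_1]\times[n_2]$ and put $p=|\Omega|/(n_1n_2)$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. For noiseless observations we solve
$$\min_X\|X\|_*\quad\text{subject to}\quad P_\Omega(X)=P_\Omega(M).\tag{1}$$
When we observe $P_\Omega(M+E)$ for a noise matrix $E$, we solve
$$\min_X\|X\|_*\quad\text{subject to}\quad\|P_\Omega(X-M-E)\|_F\le\delta.\tag{2}$$
An optimum of either problem is denoted by $\hat M$. It need not be unique.

### 2.2 Previous Results

#### 2.2.1 When Sampling is Random

For a fixed $n\times n$ matrix satisfying A1, problem (1) is exact with high probability from $O(\mu_0nr\log n)$ uniformly random entries (Yan et al., 2026, sharpening the line of work begun by Candès and Recht, 2009). For (2), Candès and Plan (2010) obtained Frobenius error $O(\delta\sqrt{n/p})$. These results require $\Omega$ to be independent of $M$.

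#### 2.2.2 When Sampling is Deterministic

The closest error bounds concern other estimators. In the next two theorems, $\Omega$ is a $d$-regular $n\times n$ pattern with second singular value $\lambda$, the matrix $M$ lies in $\mathcal M(\mu_0,r)$, and $\alpha=\mu_0r\lambda/d$.

**Theorem 1** (Heiman, Schechtman and Shraibman, 2014, specialized to A1). *A completion $X$ of least max-norm satisfies $\|X-M\|_F\lesssim\sqrt{\mu_0\alpha r}\,\|M\|$.*

**Theorem 2** (Bhojanapalli and Jain, 2014). *We have $\|p^{-1}P_\Omega(M)-M\|\le\alpha\|M\|$. Hence a best rank-$r$ approximation $X$ of $p^{-1}P_\Omega(M)$ satisfies $\|X-M\|_q\le2\alpha(2r)^{1/q}\|M\|$.*

Foucart et al. (2020) give weighted error bounds for irregular patterns. Chatterjee (2020) characterizes the sequences of patterns on which a version of (1) with bounded entries is asymptotically consistent. For (1) itself, the existing spectral theory has three limitations.

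* **A1 does not give exact recovery.** Bhojanapalli and Jain (2014) already observed this for general matrices.
* **Symmetry does not help.** Theorems 5 and 6 of Lee et al. (2023) assert otherwise. Their proofs treat $Z\mapsto(I-UU^\top)Z(I-UU^\top)$ as the projection onto the orthogonal complement of $\{UXU^\top\}$, which omits the two mixed blocks of $Z$. Our Theorem 5 gives counterexamples.
* **Strong incoherence forces dense sampling.** The exact recovery theorems of Bhojanapalli and Jain (2014) and Burnwal and Vidyasagar (2020), and the rectangular theorems of Lee et al. (2023), add an assumption A2. It includes the hypothesis of the following proposition, which we prove in Appendix C.

**Proposition 1.** *Let $U$ have at least two orthonormal columns and let $1\le k\le pn_1$. Suppose that $\|p^{-1}\sum_{i\in S}U_iU_i^\top-I\|\le\theta<1$ for every set $S$ of $k$ rows. Then*
$$p\ge\frac2\pi\sqrt{\frac{1-\theta}{3-\theta}}.$$

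For the value $\theta=1/6$ used by Bhojanapalli and Jain, more than a third of the entries must be observed. One can avoid this by imposing A2 only on the neighborhoods of the graph, but that is a joint assumption on $M$ and $\Omega$. We assume only A1.

## 3 Nuclear Norm Minimization under Standard Incoherence

### 3.1 Observation Graph Properties

Let $A_{\mathcal G}$ be the indicator matrix of $\Omega$, that is, the biadjacency matrix of the observation graph $\mathcal G$. Put $\lambda_{\mathcal G}=\|A_{\mathcal G}-pJ\|$. For any number $\lambda\ge\lambda_{\mathcal G}$, define
$$\alpha=\frac{\mu_0r\sqrt{n_1n_2}}{|\Omega|}\,\lambda.$$

Lemma 5 of Lee et al. (2023) shows that $\lambda_{\mathcal G}\le\xi_{1,\mathcal G}+\xi_{2,\mathcal G}+\psi_{\mathcal G}$. Here $\xi_{1,\mathcal G},\xi_{2,\mathcal G}$ are their degree deviations and $\psi_{\mathcal G}$ is their connectivity parameter. With this sum as $\lambda$, our $\alpha$ is their parameter.

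For a $d$-regular square pattern, the deviations vanish and $\lambda_{\mathcal G}=\psi_{\mathcal G}$ is the second singular value. In that case $\alpha=\mu_0r\lambda/d$.

### 3.2 Upper Bounds for Rectangular Matrices

The following theorem applies to every observation graph with $\alpha\le1/3$. Its proof is in Appendix A.1.

**Theorem 3** (Noiseless completion). *Let $0\ne M\in\mathcal M(\mu_0,r)$ and put $\rho=\|M\|_*/\|M\|\le r$. If $\alpha\le1/3$, then every optimum $\hat M$ of (1) satisfies*
$$\|\hat M-M\|_*\le9\alpha\|M\|_*$$
*and, for every $1\le q\le\infty$,*
$$\|\hat M-M\|_q\lesssim\Big(\alpha\,\rho^{\max\{1/q,\,1/4\}}+\alpha^{3/2}\rho^{1/2}\Big)\|M\|.$$

In the Frobenius norm this gives $O(\alpha\sqrt r\,\|M\|)$. The bound is linear in $\alpha$, whereas Theorem 1 scales as $\sqrt\alpha$.

The difficulty is that (1) places no constraint on the rank or the unobserved entries of $\hat M$. We use the optimality conditions to show that the row norms of its balanced factors nevertheless obey a fourth moment bound. The same argument handles noise (Appendix A.2).

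**Theorem 4** (Noisy completion). *Let $M\in\mathcal M(\mu_0,r)$ and $\delta>0$. Suppose that every row of $P_\Omega(E)$ has norm at most $\delta/(2\sqrt{n_1})$ and every column has norm at most $\delta/(2\sqrt{n_2})$. Then, for an absolute constant $C$, every optimum $\hat M$ of (2) satisfies*
$$\|\hat M-M\|_F\le\frac{3\delta}{2\sqrt p}+C\alpha\sqrt r\,\|M\|.$$

Suppose the noise entries are independent, centered and $\sigma$-sub-Gaussian, and the graph is $d$-regular with $d\ge\log(2n/\eta)$. Then the hypothesis holds with probability at least $1-\eta$ for some $\delta\asymp\sigma\sqrt{|\Omega|}$.

The noise term is smaller than the Candès–Plan bound by a factor $\sqrt n$, and it cannot be reduced under our hypothesis. Indeed, on a regular graph take $c=\delta/(2\sqrt{nd})$. The pairs $(M,E)=(cJ,0)$ and $(0,cJ)$ give the same data, and $\|cJ\|_F=\delta/(2\sqrt p)$. The second term is necessary by Theorem 5.

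### 3.3 Lower Bounds for Symmetric Matrices

Here graphs are undirected and may have loops, as in Lee et al. (2023). We assume that
$$\mu_0\ge6,\qquad d\text{ is even},\qquad\lambda\ge100\sqrt d,\qquad\alpha=\mu_0r\lambda/d\le1/3.\tag{3}$$
The restriction on $\lambda$ costs only a constant factor, since every $d$-regular pattern with $d\le n/2$ has $\lambda_{\mathcal G}\ge\sqrt{d/2}$. Both theorems below are proved in Appendix B.

**Theorem 5** (Lower bound for every estimator). *Assume (3). For arbitrarily large $n$ there are a $d$-regular graph on $n$ vertices with $\lambda_{\mathcal G}\le\lambda$ and two rank-$r$ orthogonal projections $M^+,M^-\in\mathcal M(\mu_0,r)$ such that*
$$P_\Omega(M^+)=P_\Omega(M^-),\qquad\|M^+-M^-\|_q\gtrsim\alpha r^{1/q}\quad\text{for all }1\le q\le\infty.$$

**Theorem 6** (Lower bound for nuclear norm minimization). *Assume (3) and $r\ge8$. For arbitrarily large $n$ there are a $d$-regular graph on $n$ vertices with $\lambda_{\mathcal G}\le\lambda$ and a nonzero symmetric $M\in\mathcal M(\mu_0,r)$ such that every optimum $\hat M$ of (1) satisfies*
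$$\|\hat M-M\|\gtrsim\big(\alpha r^{1/4}+\alpha^{3/2}r^{1/2}\big)\|M\|.$$

Since $\|X\|_q\ge\|X\|$, Theorems 2, 3, 5 and 6 combine as follows.

**Corollary 1.** *Assume (3) and $r\ge8$. Consider the supremum of $\|\hat M-M\|_q/\|M\|$ over all $d$-regular square patterns with $\lambda_{\mathcal G}\le\lambda$ and all nonzero $M\in\mathcal M(\mu_0,r)$. For any rule that selects an optimum of (1), this supremum has order*
$$\alpha\,r^{\max\{1/q,\,1/4\}}+\alpha^{3/2}r^{1/2}.$$
*For the best estimator it has order $\alpha r^{1/q}$. Both statements remain true when matrices and patterns are required to be symmetric.*

Take $\lambda=100\sqrt d$. Within the range (3), the following degrees are necessary and sufficient up to constants.

| Guarantee | Best estimator | Nuclear norm minimization |
|---|---|---|
| Frobenius error at most $\varepsilon\sqrt r\,\Vert M\Vert$ | $\mu_0^2r^2\varepsilon^{-2}$ | $\mu_0^2r^2\varepsilon^{-2}$ |
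| Spectral error at most $\varepsilon\Vert M\Vert$ | $\mu_0^2r^2\varepsilon^{-2}$ | $\mu_0^2\big(r^{5/2}\varepsilon^{-2}+r^{8/3}\varepsilon^{-4/3}\big)$ |

## 4 Concluding Remarks

We have determined what standard incoherence and the graph parameter of Lee et al. (2023) imply for nuclear norm minimization. They give approximate recovery at the same rate for symmetric and rectangular matrices. That rate is optimal in the nuclear and Frobenius norms, and worse than optimal by a power of the rank in the spectral norm.

Our lower bounds use specially constructed graphs. It remains open how much smaller the worst-case error is on a typical random regular graph.

## A Proofs of the Upper Bounds

In both theorems $M$ is feasible, so $\|\hat M\|_*\le\|M\|_*$. The case $M=0$ is therefore trivial. Otherwise, rescale so that $\|M\|=1$. Put $\tau_k=\mu_0r/n_k$, so that $\alpha=\lambda\sqrt{\tau_1\tau_2}/p$.

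The first lemma is a known mixing inequality (see Bhojanapalli and Jain, 2014; Chen and Li, 2019).

**Lemma 1.** *For $n_1\times n_2$ matrices $X=CD^\top$ and $FG^\top$,*
$$\big|\langle X-p^{-1}P_\Omega(X),FG^\top\rangle\big|\le\alpha\Big(\sum_i\frac{\|C_i\|^2\|F_i\|^2}{\tau_1}\Big)^{1/2}\Big(\sum_j\frac{\|D_j\|^2\|G_j\|^2}{\tau_2}\Big)^{1/2}.$$

*Proof.* The inner product equals $\sum_{i,j}(J-p^{-1}A_{\mathcal G})_{ij}\langle C_i\otimes F_i,D_j\otimes G_j\rangle$, and $\|J-p^{-1}A_{\mathcal G}\|\le\lambda/p$. ∎

Let $\hat M=\hat U\hat\Sigma\hat V^\top$ be a compact singular value decomposition, and set
$$L=\hat U\hat\Sigma^{1/2},\quad R=\hat V\hat\Sigma^{1/2},\quad C=[L,\ U\Sigma^{1/2}],\quad D=[R,\ -V\Sigma^{1/2}].$$
The error is $Z=\hat M-M=CD^\top$.

Call row $i$ *heavy* if $\|C_i\|^2>6\tau_1$, and column $j$ *heavy* if $\|D_j\|^2>6\tau_2$. The others are *light*. Split $C=C_{\rm h}+C_{\rm l}$ and $D=D_{\rm h}+D_{\rm l}$ accordingly. This splits $Z$ into four zero-padded submatrices $Z_{\rm ll},Z_{\rm hh},Z_{\rm hl},Z_{\rm lh}$, where for example $Z_{\rm hl}=C_{\rm h}D_{\rm l}^\top$. Each has nuclear norm at most $\|Z\|_*$.

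**Lemma 2.** *Suppose that $\|Y\|\le1$ and $\langle Y,\hat M\rangle=\|\hat M\|_*$. Suppose also that $\sum_jY_{ij}Z_{ij}\le\tau_1$ for all $i$, and $\sum_iY_{ij}Z_{ij}\le\tau_2$ for all $j$. Put $W=(YV-U)\Sigma$ and $W'=(Y^\top U-V)\Sigma$. Then*
$$\sum_{i\text{ heavy}}\|C_i\|^4\le4\tau_1\|W\|_F^2,\qquad\sum_{j\text{ heavy}}\|D_j\|^4\le4\tau_2\|W'\|_F^2.$$

*Proof.* The first two assumptions force $Y\hat V=\hat U$, so $YR=L$. Hence
$$\|L_i\|^2=\sum_jY_{ij}\hat M_{ij}\le\tau_1+\sum_jY_{ij}M_{ij}=\tau_1+U_i^\top\Sigma U_i+\langle U_i,W_i\rangle.$$
By A1, $\|C_i\|^2\le3\tau_1+\sqrt{\tau_1}\|W_i\|$. For a heavy row this gives $\|C_i\|^2\le2\sqrt{\tau_1}\|W_i\|$. Square and sum. Columns are treated in the same way. ∎

### A.1 Proof of Theorem 3

Here $P_\Omega(Z)=0$ and $\rho=\|M\|_*$. Put $\beta=3\alpha\sqrt\rho$.

**1) Bound of $\|Z\|_*$.** This step uses the curvature of the nuclear norm ball, in the spirit of the gentle measurement lemma (Winter, 1999) and of Kostin, Krahmer and Stöger (2023).

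Let $\Delta=\|U^\top ZV\|_*$. Apply Lemma 1 to a factorization of $Z$ whose two factors have squared Frobenius norm $\|Z\|_*$, with $F=UO$ and $G=V$. Maximizing over orthogonal $O$ gives $\Delta\le\alpha\|Z\|_*$.

Write $L=UL_0+L_\perp$ and $R=VR_0+R_\perp$, where $L_0=U^\top L$ and $R_0=V^\top R$. Since $L_0R_0^\top=\Sigma+U^\top ZV$,
$$\|L_\perp\|_F^2+\|R_\perp\|_F^2+\|L_0-R_0\|_F^2+2\big(\|M\|_*-\|\hat M\|_*\big)=-2\operatorname{tr}(U^\top ZV)\le2\Delta.\tag{4}$$
All four terms on the left are nonnegative. Also,
$$Z=UU^\top ZVV^\top+L_\perp R^\top+UL_0R_\perp^\top.$$
Therefore $\|Z\|_*\le\Delta+2\sqrt{\Delta\rho}$. Together with $\Delta\le\alpha\|Z\|_*$, this gives
$$\|Z\|_*\le\frac{4\alpha\rho}{(1-\alpha)^2}\le9\alpha\rho,\qquad\Delta\le\beta^2.\tag{5}$$

**2) Bounds on the factors.** By the optimality conditions for (1), there is a $Y$ supported on $\Omega$ with $\|Y\|\le1$ and $\langle Y,\hat M\rangle=\|\hat M\|_*$. Every product $Y_{ij}Z_{ij}$ is zero, so Lemma 2 applies. By (4),
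$$\|W\|_F^2\le\|(YV-U)\Sigma^{1/2}\|_F^2\le2\|M\|_*-2\langle Y,M\rangle=2\big(\|M\|_*-\|\hat M\|_*\big)\le2\beta^2.$$
The same holds for $W'$. Thus
$$\sum_{i\text{ heavy}}\|C_i\|^4\le8\tau_1\beta^2,\qquad\sum_{j\text{ heavy}}\|D_j\|^4\le8\tau_2\beta^2.\tag{6}$$

Next let $X=(L_0+R_0)/2$ and $X'=(L_0-R_0)/2$. The symmetric part of $L_0R_0^\top$ is $XX^\top-X'X'^\top$. Hence $\|XX^\top-\Sigma\|_*\le\Delta+\|X'\|_F^2\le3\beta^2/2$. Because $\Sigma\preceq I$,
$$\sum_k(\sigma_k(X)-1)_+^2\le\sum_k(\sigma_k(X)^2-1)_+\le3\beta^2/2.$$
By (4), $\|R-VX\|_F^2=\|X'\|_F^2+\|R_\perp\|_F^2\le2\beta^2$. So $R$ is within Frobenius distance $3\beta$ of a matrix of norm at most one. For every matrix $P$ it follows that
$$\|PD\|_F\le2\|P\|_F+3\beta\|P\|.\tag{7}$$
The same bound holds for $C$.

**3) Bounds of $Z_{\rm ll}$ and $Z_{\rm hh}$.** From now on we apply Lemma 1 to $Z=CD^\top$. Taking $F$ and $G$ to be unit vectors supported on light indices gives $\|Z_{\rm ll}\|\le6\alpha$. With (5), this yields $\|Z_{\rm ll}\|_4\lesssim\alpha\rho^{1/4}$.

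Taking $F=C_{\rm h}$ and $G=D_{\rm h}$ and using (6) gives $\|Z_{\rm hh}\|_F^2\le8\alpha\beta^2$.

**4) Bounds of $Z_{\rm hl}$ and $Z_{\rm lh}$.** Let $Z_{\rm hl}=\sum_k\sigma_kx_ky_k^\top$ be a compact singular value decomposition. For a real vector $t$, put $P=\sum_kt_ky_ky_k^\top$.

Take $F=C_{\rm h}$ and $G=PD$. Then $FG^\top=Z_{\rm hl}P$, and $G_j=0$ for heavy $j$. Lemma 1, (6) and (7) give
$$\sum_kt_k\sigma_k^2=\langle Z,Z_{\rm hl}P\rangle\lesssim\alpha\beta\|PD\|_F\lesssim\alpha\beta\|t\|_{\ell_2}+\alpha\beta^2\|t\|_{\ell_\infty}.$$
The right side is the support function of the sum of an $\ell_2$ ball and an $\ell_1$ ball. Since $t$ is arbitrary, we can write $\sigma_k^2=a_k+b_k$ with $\|a\|_{\ell_2}\lesssim\alpha\beta$ and $\|b\|_{\ell_1}\lesssim\alpha\beta^2$.

Split the singular value decomposition according to whether $|a_k|\ge|b_k|$. The first part has Schatten-4 norm $O(\sqrt{\alpha\beta})=O(\alpha\rho^{1/4})$. The second has Frobenius norm $O(\sqrt\alpha\,\beta)$. Each has nuclear norm at most $\|Z\|_*$. The block $Z_{\rm lh}$ splits in the same way.

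Collecting the pieces gives $Z=Z'+Z''$ with
$$\|Z'\|_*+\|Z''\|_*\lesssim\alpha\rho,\qquad\|Z'\|_4\lesssim\alpha\rho^{1/4},\qquad\|Z''\|_F\lesssim\alpha^{3/2}\rho^{1/2}.$$
By Hölder's inequality, $\|Z'\|_q\lesssim\alpha\rho^{1/q}$ for $q\le4$, and $\|Z''\|_q\lesssim\alpha\rho^{1/q}$ for $q\le2$. Larger $q$ are covered by monotonicity of the Schatten norms. ∎

### A.2 Proof of Theorem 4

**1) Bounds on the factors.** The matrix $M$ is strictly feasible. Hence there is $t\ge0$ such that $Y=tP_\Omega(E-Z)$ is a subgradient of the nuclear norm at $\hat M$, and $\|P_\Omega(E-Z)\|_F=\delta$ if $t>0$. Since $\|P_\Omega(E)\|_F\le\delta/2$,
$$r\ge\|M\|_*-\|\hat M\|_*\ge-\langle Y,Z\rangle=\langle Y,E-Z\rangle-\langle Y,E\rangle\ge t\delta^2/2.$$
Using $(x-z)z\le x^2/4$, we get
$$\sum_jY_{ij}Z_{ij}\le\frac t4\|P_\Omega(E)_i\|^2\le\frac{t\delta^2}{16n_1}\le\tau_1.$$
The same holds for columns, so Lemma 2 applies.

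Clearly $\|W\|_F\le2\sqrt r$. Moreover,
$$WU^\top=(\hat M\hat M^\top)^{1/2}-(MM^\top)^{1/2}-YZ^\top.$$
Araki and Yamagami (1981) proved that $X\mapsto(XX^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm. Thus $\|W\|_F\lesssim\omega$, where $\omega=\min\{\sqrt r,\|Z\|_F\}$. Likewise $\|W'\|_F\lesssim\omega$.

**2) Bound of $\|Z\|_F$.** Apply Lemma 1 to $Z=CD^\top$ four times, with $FG^\top$ equal to each block of $Z$. For $Z_{\rm ll}$, use balanced factors from its singular value decomposition. For the other blocks, use the corresponding parts of $C$ and $D$. Since $\|C\|_F^2=\|D\|_F^2\le2r$, adding the four bounds gives
$$\|Z\|_F^2-p^{-1}\|P_\Omega(Z)\|_F^2\lesssim\alpha\big(\|Z\|_*+\omega^2+\omega\sqrt r\big).$$

Let $Z_\perp=(I-UU^\top)Z(I-VV^\top)$. Then
$$\|M\|_*\ge\|M+Z\|_*\ge\|M\|_*+\|Z_\perp\|_*-\|Z-Z_\perp\|_*.$$
As $Z-Z_\perp$ has rank at most $2r$, we obtain $\|Z\|_*\le2\sqrt{2r}\|Z\|_F$. Finally, $\|P_\Omega(Z)\|_F\le3\delta/2$. Hence
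$$\|Z\|_F^2\le\frac{9\delta^2}{4p}+O(\alpha\sqrt r)\,\|Z\|_F,$$
and solving this inequality proves the theorem. ∎

## B Proofs of the Lower Bounds

We use the following form of duality.

**Certificate principle.** *Let $Y$ be symmetric, orthogonal, and supported on the observed entries. If some feasible $X_0$ has $X_0Y\succeq0$, then every optimum $X$ of (1) has $XY\succeq0$.*

Indeed, $\operatorname{tr}(XY)=\operatorname{tr}(X_0Y)=\|X_0\|_*\ge\|X\|_*=\|XY\|_*$. A matrix whose trace equals its nuclear norm is positive semidefinite.

We first construct a matrix of bounded norm whose optimal completion has a large singular value. Let $m\ge3$ be odd and let $S$ be the $m\times m$ cyclic shift. Put $\Phi=(S+S^\top)/2$ and $\Psi=(S-S^\top)/2$, and define
$$N=\begin{pmatrix}0&2\Psi\\2\Psi^\top&\Phi^3-5\Phi\end{pmatrix},\qquad N_0=\begin{pmatrix}\Phi^3-\Phi&2\Psi\\2\Psi^\top&\Phi^3-5\Phi\end{pmatrix},\qquad Y_0=\begin{pmatrix}\Phi&\Psi\\\Psi^\top&-\Phi\end{pmatrix}.$$
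Let $x=m^{-1/2}(\mathbf 1,0)\in\mathbb R^{2m}$. In the upper left block of $N$, observe only the entries $(k,k\pm1)$, with indices modulo $m$. Observe the other three blocks completely.

**Lemma 3.** *The matrix $Y_0$ is symmetric, orthogonal, and supported on the observed entries. We have $Y_0x=x$, $N_0x=0$ and $N_0Y_0\succeq0$. Moreover,*
$$X_0=N_0+\tfrac m8xx^\top$$
*is the only completion $X$ of $N$ for which $XY_0$ is symmetric.*

*Proof.* Circulant matrices commute, and $\Phi^2+\Psi\Psi^\top=I$. Thus $Y_0^2=I$. The claims about $x$ follow from $\Phi\mathbf 1=\mathbf 1$ and $\Psi^\top\mathbf 1=0$.

Let $T$ be block diagonal with both blocks equal to $3\Phi-\Phi^3$. It is symmetric and commutes with $Y_0$. Also $\|T\|\le2$, because $|3t-t^3|\le2$ on $[-1,1]$. Since $N_0=2Y_0-T$, we get $N_0Y_0=2I-TY_0\succeq0$.

The entries $(k,k\pm1)$ of $\Phi^3-\Phi$ equal $-1/8$. Hence $X_0$ is a completion, and $X_0Y_0=N_0Y_0+\frac m8xx^\top\succeq0$.

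Any other completion differs from $X_0$ by a matrix $H$ in the upper left block. If its product with $Y_0$ is symmetric, then $H\Psi=0$. Each row of $H$ is then invariant under a shift by two, and so is constant because $m$ is odd. Each row contains an observed entry, so $H=0$. ∎

The next lemma transfers a small completion problem to a large regular graph. Choose disjoint *classes* in $[d/2]$, each of size at least $9$, and declare a symmetric set of pairs of classes *hidden*. Let $B$ be the $(d/2)\times(d/2)$ indicator matrix of the entries lying in hidden pairs.

Let $M_0$ be a symmetric $d\times d$ matrix that is constant on each pair of classes and zero elsewhere. Let the columns of $\Gamma_0$ be the class indicators in $\mathbb R^d$, normalized to unit length. The *reduced problem* is (1) for $\bar M=\Gamma_0^\top M_0\Gamma_0$, with the hidden pairs unobserved.

**Lemma 4.** *For all large $n'$ there is a $d$-regular graph on $[d]\times[n']$ with the following properties. It has no edge over a hidden pair, and $\lambda_{\mathcal G}\le\max\{2\|B\|,3\sqrt d\}$. With $\Gamma=\Gamma_0\otimes\mathbf 1/\sqrt{n'}$, every optimum of (1) for*
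$$M=M_0\otimes J/n'=\Gamma\bar M\Gamma^\top$$
*equals $\Gamma X\Gamma^\top$ for some optimum $X$ of the reduced problem.*

*Proof.* Consider the multigraph on $[d]$ with adjacency matrix
$$\begin{pmatrix}J-B&J+B\\J+B&J-B\end{pmatrix}.$$
Its row sums are $d$, and its norm on $\mathbf 1^\perp$ is $2\|B\|$. Replace each non-loop edge by an independent uniform $n'\times n'$ permutation matrix, transposed in the opposite direction. Replace each diagonal $1$ by the identity.

The two permutations on a double edge have disjoint supports with probability at least $1/3$. So the lifted graph has no multiple edges with probability bounded away from zero as $n'\to\infty$.

We use the strong convergence theorem of Bordenave and Collins (2019). Take a fixed linear combination, with matrix coefficients, of independent uniform permutation matrices and their transposes. The theorem states that its norm on $\mathbb R^d\otimes\mathbf 1^\perp$ converges in probability to the norm of the same expression in free group generators, acting in the regular representation.

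For fixed real weights $w_e$ on the non-loop edges, the limit is a weighted adjacency operator of a forest. Orienting edges away from roots writes it as $Q+Q^*$ with $Q^*Q$ diagonal. Its norm is therefore at most
$$2\max_u\Big(\sum_{e\ni u}w_e^2\Big)^{1/2}.\tag{8}$$
With unit weights, this bounds the norm of the lifted adjacency matrix on $\mathbb R^d\otimes\mathbf 1^\perp$ by $2\sqrt d+1+o(1)$. That gives the bound on $\lambda_{\mathcal G}$.

Now take a symmetric dual optimum $Y$ of the reduced problem. It vanishes on hidden pairs, has $\|Y\|\le1$, and $\langle Y,\bar M\rangle$ is the optimal value. The matrix $\Gamma_0Y\Gamma_0^\top$ has row norms at most $1/3$ and diagonal entries at most $1/9$ in absolute value.

Lift this matrix with the same permutations to obtain $\tilde Y$, which is supported on the graph. By (8), its norm on $\mathbb R^d\otimes\mathbf 1^\perp$ is at most $7/9+o(1)$. For large $n'$ we can fix a lift with all these properties. Then $\tilde Y$ acts as $Y$ on the range of $\Gamma$, and has norm less than one on the orthogonal complement.

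Every optimum of the reduced problem lifts to a feasible matrix of nuclear norm $\langle\tilde Y,M\rangle$. So every optimum $\hat M$ satisfies $\langle\tilde Y,\hat M\rangle=\|\hat M\|_*$. Its singular vectors must then lie in the range of $\Gamma$, and $\hat M=\Gamma X\Gamma^\top$. Every pair of classes that is not hidden contains an edge. Hence $X$ is feasible for the reduced problem, and therefore optimal. ∎

In both remaining proofs we set
$$b=\lceil2d/(\mu_0r)\rceil,\qquad\ell=\lfloor\lambda^2/(1600b)\rfloor.$$
Assumption (3) gives $6\lambda\le b\le3\lambda/\alpha$ and $rb\le d/2$. Consequently $\lambda^2\ge2\cdot10^4\,rb$, and
$$12r\le\ell\le\lambda/9600,\qquad\sqrt{\ell b}\le\lambda/40,\qquad b\asymp\lambda/\alpha,\qquad\ell\asymp\alpha\lambda.\tag{9}$$
To verify A1 for the lifted matrix, it suffices that the projection onto the column space of $M_0$ has diagonal entries at most $2/b$.

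### B.1 Proof of Theorem 5

Take $r$ disjoint blocks of size $b$ in $[d/2]$. Split each into two classes of sizes $\ell$ and $b-\ell$, and hide the pair formed by these two classes. Then $\|B\|\le\sqrt{\ell b}\le\lambda/2$.

Let $v_k^\pm$ equal $1$ on the large class of block $k$, $\pm1$ on its small class, and $0$ elsewhere. The matrices
$$M_0^\pm=b^{-1}\sum_kv_k^\pm(v_k^\pm)^\top$$
are rank-$r$ projections with diagonal at most $1/b$. They differ only on hidden pairs. Their difference has $2r$ singular values equal to $2\sqrt{\ell(b-\ell)}/b\asymp\alpha$. Lift both matrices to the graph that Lemma 4 provides for $M_0^+$. ∎

### B.2 Proof of Theorem 6

Let $m$ be the largest odd integer with $2m+2\le r$. Then $m\ge3$ and $m\asymp r$. We will choose an integer $h$ with $9\le h\le\ell$. Put $s=\sqrt{h\ell}$.

Take $2m$ disjoint blocks of size $b$ in $[d/2]$, and split each into a small and a large class. The small classes $H_1,\dots,H_m$ of the first $m$ blocks have size $h$. The other small classes have size $\ell$. Let $M_0$ equal $K_{aa'}$ on the pair of blocks $(a,a')$, where
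$$K=\begin{pmatrix}0&2\Psi\\2\Psi^\top&\sqrt{h/\ell}\,(\Phi^3-5\Phi)\end{pmatrix}.$$
We have $\|K\|\le6$, and each row of $K$ has at most six nonzero entries. Hide the following pairs and their transposes:

* $(H_k,H_{k'})$ whenever $k'\not\equiv k\pm1\pmod m$;
* the small class of block $a$ with the large class of block $a'$, whenever $K_{aa'}\ne0$.

Then $\|B\|\le mh+6\sqrt{\ell b}$ and $\|M_0\|\le6b$. The column space of $M_0$ lies in the span of the block indicators, so the rank bound and A1 hold.

On the small classes, the reduced matrix is $sN$, observed exactly as in Lemma 3. On the large classes it is a fully observed symmetric matrix $F$. All observed entries between small and large classes are zero. Choose a symmetric orthogonal $Y_F$ with $FY_F\succeq0$.

**1) The case $\alpha\sqrt r\ge1$.** Here $\alpha^{3/2}r^{1/2}$ is the larger of the two terms in the theorem. Set $h=\min\{\ell,\lfloor\lambda/(4m)\rfloor\}$. By (9), we have $h\ge9$, $h\asymp\lambda/r$ and $\|B\|\le\lambda/2$.

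The matrix $sX_0\oplus F$ is feasible for the reduced problem, and $Y_0\oplus Y_F$ is a certificate for it. By the certificate principle and Lemma 3, every reduced optimum $X$ equals $sX_0$ on the small classes. Since $x^\top Nx=0$,
$$\|X-\bar M\|\ge sm/8\asymp\lambda\sqrt{\alpha r}.$$
Now apply Lemma 4 and divide by $\|M\|\le6b\asymp\lambda/\alpha$.

**2) The case $\alpha\sqrt r<1$.** Here we must obtain $\alpha r^{1/4}$. We force the spurious direction $x$ to combine with a large singular direction of the true matrix.

Set $h=\lfloor\ell/m\rfloor\ge9$. Add one more block of size $b$, split into a small class $\pi$ of size $h$ and a large class. Also add an unsplit class $o$ of size $b$. In total we use $(2m+2)b\le d/2$ indices.

Choose $0<\varepsilon\le1$ with $\varepsilon\sqrt{ms/(8h)}\le1$. Extend $K$ symmetrically by putting $\varepsilon\sqrt{s/(8h)}$ between the new block and each of the first $m$ blocks, and zero in the other new positions. Define $M_0$ from this $K$ as before, and add $ww^\top$, where $w=\mathbf 1_o+\varepsilon\mathbf 1_\pi$.

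Use the same hiding rules for the extended $K$, and also hide every pair $(o,H_k)$ and its transpose. This adds three hidden rectangles of area at most $mhb$, together with their transposes. Hence
$$\|B\|\le mh+6\sqrt{\ell b}+3\sqrt{mhb}\le10\sqrt{\ell b}\le\lambda/2,\qquad\|M_0\|\le9b.$$

The column space of $M_0$ lies in the span of $w$ and the $2m+1$ block indicators. After projecting out these indicators, $w$ has entries bounded by one and squared norm at least $b$. So the projection onto this span has diagonal at most $2/b$, and the rank bound and A1 hold.

In the reduced problem, let $e_\pi,e_o$ be the coordinate vectors of $\pi,o$. Let $F$ and $Y_F$ now refer to all $2m+1$ large classes. Put
$$z=\sqrt{sm/8}\,x+\varepsilon\sqrt h\,e_\pi+\sqrt b\,e_o,\qquad X_1=(sN_0\oplus0_{2\times2}\oplus F)+zz^\top.$$
On the first $2m$ small classes, $X_1$ equals $sX_0$. Its entries at $(\pi,H_k)$, $(\pi,\pi)$, $(\pi,o)$ and $(o,o)$ are
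$$\varepsilon\sqrt{hs/8},\qquad\varepsilon^2h,\qquad\varepsilon\sqrt{hb},\qquad b,$$
and these agree with $\bar M$. Thus $X_1$ is feasible. The matrix $Y=Y_0\oplus I_2\oplus Y_F$ fixes $z$, so $X_1Y\succeq0$.

Let $X$ be any reduced optimum. The certificate principle gives $XY\succeq0$, and Lemma 3 again gives $x^\top Xx=sm/8$. Since $Y$ fixes $x$, $e_\pi$ and $e_o$, the compression of $X$ to these three vectors is a Gram matrix.

Its entries show that Cauchy–Schwarz holds with equality, and with a positive inner product, for both pairs $(x,e_\pi)$ and $(e_\pi,e_o)$. All three Gram vectors therefore point in the same direction, and
$$x^\top Xe_o=\sqrt{smb/8}\asymp\lambda r^{1/4}.$$
But $x^\top\bar Me_o=0$. Apply Lemma 4 and divide by $\|M\|\le9b\asymp\lambda/\alpha$. ∎

## C Proof of Proposition 1

Put $\varepsilon=1-\theta$. For any unit vector $y$, fewer than $k$ rows satisfy $n_1\langle U_i,y\rangle^2<\varepsilon$. Otherwise $k$ such rows would violate the hypothesis.

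Choose $y$ uniformly on the unit circle in the first two coordinates. Let $t_i=n_1(U_{i1}^2+U_{i2}^2)$, so that the $t_i$ have average $2$. Since $\arcsin u\ge u$ on $[0,1]$,
$$\mathbb P\big(n_1\langle U_i,y\rangle^2<\varepsilon\big)\ge\frac2\pi\min\{1,\sqrt{\varepsilon/t_i}\}\ge\frac2\pi\sqrt{\frac{\varepsilon}{\varepsilon+t_i}}.$$
The last expression is convex in $t_i$. Averaging over $i$ gives
$$p\ge\frac{k}{n_1}\ge\frac2\pi\sqrt{\frac{\varepsilon}{\varepsilon+2}},$$
which is the claim. ∎
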